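# How Many Datasets Does It Take to Refute a Data-independent Implicit Regularizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Xu, Luo and Zhang showed that two training runs of a one-neuron network can contradict every data-independent description of its implicit regularization. We ask how many runs are needed in general, and call this number the overlapping number. For randomly initialized two-layer networks of width $m$ with a non-polynomial analytic activation, we prove that it has order exactly $1+m\delta$. Here $\delta$ is a lower bound on the kernel-regression coefficients of the samples. For fixed $\delta$, every family of up to a constant times $m$ training runs is explained exactly by one smooth strongly convex function, while some family of $O(m)$ runs is explained by no function. For the usual smooth activations, a local overlapping number divided by $m$ has a limit law at almost every dataset. A single Sigmoid or Softplus neuron realizes every local value $k\ge2$. In particular, the Two-point and One-point Overlapping mechanisms do not account for all failures of data-independent characterization.

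## 1 Introduction

An overparametrized neural network (NN) can fit its data in many ways, and gradient flow (GF) selects one of them. A common way to describe this selection is to look for a function $G$ of the parameters, the same for all datasets, that the selected solution minimizes among all interpolants.

Zhang et al. (2022) identified two mechanisms that obstruct such a description. In *Two-point Overlapping*, two runs end at different points, each of which fits both datasets. In *One-point Overlapping*, runs on different datasets end at the same point. They left open whether these mechanisms cover all NNs.

The first mechanism refutes every $G$ with two training runs. This suggests a quantitative question: **what is the least number of training runs that no single $G$ can explain, and how does it depend on the network?** A linearized network has an exact regularizer, so one expects the number to grow with the width. Approximate linearity does not prove this, because an arbitrarily small error can reverse a comparison between two nearby solutions.

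Our contributions are as follows.

- **(a)** We define the overlapping number and identify it with the length of the shortest $k$-point overlap (Section 4). Its local version is determined by one $d\times d$ matrix, where $d$ is the input dimension (Section 5.1).
- **(b)** We show that one neuron with a standard activation realizes every $k\ge2$ (Section 5.2).
- **(c)** For two-layer NNs of width $m$, we prove matching upper and lower bounds of order $1+m\delta$. For $\delta\ge m^{-1/2}$, the lower bound is achieved by smooth strongly convex regularizers (Theorem 6.1).
- **(d)** We find the limit law of the local overlapping number divided by $m$ (Theorem 6.2).

## 2 Related Works

Exact regularizers are known for linearized networks (Jacot et al., 2018), diagonal linear networks (Woodworth et al., 2020), and several models that reduce to a time-warped mirror flow (Azulay et al., 2021). Rudoler et al. (2026) fit parametrized regularizers to observed training runs.

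Negative results include those of Razin & Cohen (2020) for norms, Dauber et al. (2020) for stochastic convex optimization, and Gronich & Vardi (2026) for Adam. The closest to ours are Vardi & Shamir (2021), who exclude all nontrivial regularizers for a ReLU neuron, and Zhang et al. (2022). These works ask whether a regularizer exists. To our knowledge, the size of the smallest refutation has not been studied.

Our abstract tools are adapted from revealed preference theory, and we do not claim them as new ideas. The equivalence between rationalizability and the absence of cycles is classical (Richter, 1966). Gale (1960) and Shafer (1977) constructed demand functions whose shortest cycle has length greater than two, and arbitrarily large, respectively. Peters & Wakker (1996) call this length the cycle number. Shafer (1977) and Jerison & Jerison (1992) relate cycles to the asymmetry of the Slutsky matrix, of which our response matrix is an analogue. The angle $\pi/k$ is Asplund's (1970) criterion for $k$-cyclic monotonicity. Our construction of convex functions follows Rockafellar (1966) and Afriat (1967).

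Corrections of order $1/m$ to the neural tangent kernel (NTK) dynamics were found by Huang & Yau (2020) and Dyer & Gur-Ari (2020). We prove a version that can be differentiated in the data. We then show that the correction cannot create short overlaps and does create overlaps of length $O(m)$.

## 3 Preliminaries

Let $f:\mathbb R^M\times\mathbb R^d\to\mathbb R$ be a smooth model, and fix an initialization $\theta_0$. For a dataset $S=\{(x_i,y_i)\}_i$ with distinct inputs, put
$$L_S(\theta)=\tfrac12\sum_i\big(f(\theta,x_i)-y_i\big)^2,\qquad \mathcal M_S=L_S^{-1}\{0\}.$$
We consider datasets for which the GF $\dot\theta=-\nabla L_S(\theta)$ from $\theta_0$ converges to a point $\theta_S\in\mathcal M_S$. Convergence is proved in each of our applications. The trained function is $F_S=f(\theta_S,\cdot)$.

**Definition 3.1.** A function $G:\mathbb R^M\to\mathbb R$ *characterizes the implicit regularization on* a family $\mathcal D$ of datasets if, for every $S\in\mathcal D$, the point $\theta_S$ is the unique minimizer of $G$ on $\mathcal M_S$.

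This is the notion of Zhang et al. (2022), restricted to $\mathcal D$. The function may depend on $\theta_0$ and on the family, but not on which member is being trained.

## 4 Overlapping Number

**Definition 4.1.** The *overlapping number* $\kappa(\mathcal D)$ is the least size of a finite subfamily of $\mathcal D$ on which no function characterizes the implicit regularization. It is $\infty$ if there is no such subfamily.

**Definition 4.2.** A *$k$-point overlap* is a sequence of datasets $S_0,S_1,\dots,S_k=S_0$ such that $\theta_{S_j}\in\mathcal M_{S_{j+1}}$ for $0\le j<k$ and the points $\theta_{S_j}$ are not all equal. Repetitions are allowed.

In words, we label some inputs with a trained network, retrain from $\theta_0$, and return to the first network after $k$ such rounds. The case $k=2$ is Two-point Overlapping.

**Lemma 4.1.** *$\kappa(\mathcal D)$ is the least $k$ for which $\mathcal D$ contains a $k$-point overlap.*

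*Proof.* See Appendix A.1.

## 5 The $k$-point Overlapping Mechanism and Examples

### 5.1 The Mechanism

Single out a sample $(x_1,y_1)$ of $S$, and let $S(x,y)$ be the dataset in which it is replaced by $(x,y)$. Assume that $\theta_{S(x,y)}$ is smooth near $(x_1,y_1)$. The *local overlapping number* is
$$\kappa_{\rm loc}(S)=\sup_U\ \kappa\big(\{S(x,y):(x,y)\in U\}\big),$$
where $U$ ranges over small neighborhoods of $(x_1,y_1)$.

For $\eta\in\mathbb R^d$, let $D_\eta$ be the derivative with respect to $(x,y)$ in the direction $(\eta,\nabla F_S(x_1)\cdot\eta)$. This slides the sample along the graph of $F_S$. Differentiating the interpolation conditions shows that the function $D_\eta F$ vanishes at every training input.

**Definition 5.1.** The *response matrix* $\Sigma(S)$ is given by $\Sigma(S)\eta=\nabla(D_\eta F)(x_1)$. Its symmetric and skew-symmetric parts are denoted by $A(S)$ and $\Omega(S)$.

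**Lemma 5.1 ($k$-point Overlapping Mechanism).** *Suppose that $\Sigma(S)$ is invertible.*

*(a) If $A$ has eigenvalues of both signs, then $\kappa_{\rm loc}(S)=2$.*

*(b) If $A$ is definite, define $\varphi\in[0,\pi/2)$ by $\tan\varphi=\big\||A|^{-1/2}\Omega|A|^{-1/2}\big\|$, in operator norm. Then, with $\pi/0=\infty$,*
$$\pi/\varphi\le\kappa_{\rm loc}(S)\le\pi/\varphi+1 .$$

*Proof.* See Appendix A.1.

### 5.2 Example: One Neuron Realizes Every $k$

**Proposition 5.1.** *Let $f(\theta,x)=a\sigma(w\cdot x)$ with $d\ge2$. Suppose that $\sigma$ is smooth, $\sigma>0$, $\sigma'>0$, and $\sigma$ is not of the form $Ce^{\lambda z}$. There are a one-sample dataset $S$, a half-line of initializations $\theta_0(b)$, and $b_*>0$ such that*
$$\kappa_{\rm loc}(S)=\begin{cases}2,& b>b_*,\\[2pt] k,& \sin\frac{\pi}{k}<\frac b{b_*}<\sin\frac{\pi}{k-1},\quad k\ge3.\end{cases}$$

*Proof.* See Appendix A.2.

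This includes Sigmoid and Softplus. For $d=1$, Zhang et al. (2022, Proposition 6.1) gave conditions under which Two-point Overlapping cannot occur locally, and they expected this to persist in higher dimensions. The case $b>b_*$ shows that it does not. The counterexamples form an open set, because the hypothesis of Lemma 5.1(a) is open.

## 6 Overlapping in Wide Networks

### 6.1 Setting

Let $d\ge2$. We train both layers of
$$f(\theta,x)=\frac1{\sqrt m}\sum_{p=1}^m\phi(\vartheta_p,x),\qquad \phi(\vartheta,x)=a\sigma(w\cdot x),\quad\vartheta=(a,w).$$
We make three assumptions.

- **(A1)** $\sigma$ is real analytic on $\mathbb R$ and is not a polynomial.
- **(A2)** The initial neurons are i.i.d. with a law $\mu$ that is invariant under $a\mapsto-a$. Its support is compact and has nonempty interior.
- **(A3)** We fix $n\ge2$, constants $\Delta,R>0$, and a compact set $\mathcal X\subset\mathbb R^d$ disjoint from $-\mathcal X$. The set $\mathcal X$ has two interior points more than $\Delta$ apart.

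A tuple $X$ of at most $n$ inputs is *admissible* if its points lie in $\mathcal X$ and are pairwise at least $\Delta$ apart. Write $f_0=f(\theta_0,\cdot)$, and let $\mathbb E_m$ denote the average over the initial neurons. The initial NTK and its mean are
$$K_m(x,x')=\mathbb E_m[\nabla_\vartheta\phi(\vartheta,x)\cdot\nabla_\vartheta\phi(\vartheta,x')],\qquad K=\mathbb EK_m .$$

The *coefficients* of $S=(X,y)$ are those of kernel regression:
$$c=K_m(X,X)^{-1}\big(y-f_0(X)\big).$$
For $0<\delta\le R/2$, define
$$\mathcal D_m(\delta)=\{S:\ X\text{ is admissible and }\delta\le|c_i|\le R\text{ for all }i\}.$$
A sample with $c_i=0$ can be deleted without changing the solution of the linearized network. So $\delta$ measures how far the samples are from being redundant.

A statement holds *with high probability* (w.h.p.) if, for every $\varepsilon>0$, it holds with probability at least $1-\varepsilon$ for all large $m$. The constants $C$ and those in $O(\cdot)$ may depend on $\varepsilon$ and on the objects in (A1)–(A3). They do not depend on $m$, $\delta$ or the datasets.

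### 6.2 Two Estimates

The first estimate excludes short overlaps. Put
$$\nu_S(h)=\sum_ic_ih(x_i),\qquad u_S=\sum_ic_i\nabla_\theta f(\theta_0,x_i).$$

**Proposition 6.1.** *W.h.p., GF converges to an interpolant whenever $X$ is admissible and $|c|_\infty\le R$. Moreover, for all $\delta$, the map $S\mapsto u_S$ is injective on $\mathcal D_m(\delta)$, and every sequence $S_0,\dots,S_k=S_0$ in $\mathcal D_m(\delta)$ with $k\le m\delta/C$ satisfies*
$$\sum_{j<k}\nu_{S_j}\big(F_{S_{j+1}}-F_{S_j}\big)\le-\frac14\sum_{j<k}|u_{S_{j+1}}-u_{S_j}|^2.\tag{1}$$

*Proof.* See Appendices A.3 and A.4.

The second estimate produces long overlaps through Lemma 5.1. Its last part uses an additional assumption, which Sigmoid, Softplus, tanh, GELU and SiLU all satisfy.

- **(A4)** At both $+\infty$ and $-\infty$, $\sigma'$ has a finite limit and $\sigma''$ tends to $0$.

**Proposition 6.2.** *There are a positive definite matrix $B(X)$ and skew-symmetric matrices $Z_0(X,c)$ and*
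$$\omega(X,c;\vartheta)=a\,\omega_1(X,c;w)+a^3\omega_3(X,c;w),$$
*independent of $m$, analytic in their arguments and polynomial in $c$, with the following properties.*

*(a) W.h.p., uniformly for admissible $X$ and $|c|_\infty\le R$,*
$$\begin{aligned}A(S)&=c_1\big(B(X)+O(m^{-1/2})\big)+O(m^{-1}),\\ m\,\Omega(S)&=Z_m(X,c)+O(m^{-1/2}),\qquad Z_m:=\sqrt m\,\mathbb E_m\omega+Z_0.\end{aligned}$$

*(b) For almost every pair $X=(x_1,x_2)$ and every $c_2\ne0$, we have $\omega_3(X,(0,c_2);\cdot)\not\equiv0$.*

*(c) Under (A4), for almost every tuple $X$ of any fixed length and every $c$ with $c_1\neq0$, we have $\omega_3(X,c;\cdot)\not\equiv0$.*

*Proof.* See Appendix A.5.

### 6.3 Main Theorems

**Theorem 6.1.** *Assume (A1)–(A3). W.h.p., the following hold simultaneously for all $0<\delta\le R/2$.*

*(a) The overlapping number satisfies*
$$C^{-1}(1+m\delta)\ \le\ \kappa\big(\mathcal D_m(\delta)\big)\ \le\ C(1+m\delta).$$

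*(b) If $\delta\ge C/m$, distinct datasets in $\mathcal D_m(\delta)$ have distinct limits $\theta_S$.*

*(c) If $\delta\ge m^{-1/2}$, then on every family of at most $m\delta/C$ datasets in $\mathcal D_m(\delta)$, the implicit regularization is characterized by a strongly convex $G\in C^\infty(\mathbb R^M)$.*

*Proof.* See Appendix A.6.

For fixed $\delta$ and large $m$, neither Two-point nor One-point Overlapping occurs in $\mathcal D_m(\delta)$. Nevertheless, no function characterizes the implicit regularization on this class.

**Theorem 6.2.** *Assume (A1), (A2) and (A4), and fix any positive number of samples. For almost every $X$ and every label vector $y$, the dataset $S=(X,y)$ satisfies*
$$\frac{\kappa_{\rm loc}(S)}m\ \longrightarrow\ \frac{\pi|c_1|}{\|B(X)^{-1/2}\,Z\,B(X)^{-1/2}\|}\qquad\text{in distribution as }m\to\infty.$$
*Here $(f_\infty,\omega_\infty(\cdot))$ is the joint Gaussian limit of $(f_0(X),\sqrt m\,\mathbb E_m\omega(X,\cdot\,;\vartheta))$, and*
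$$c=K(X,X)^{-1}(y-f_\infty),\qquad Z=\omega_\infty(c)+Z_0(X,c).$$
*The limit is almost surely finite and positive.*

*Proof.* See Appendix A.6.

## 7 Conclusions and Discussion

### 7.1 Generalization of the Results

Lemmas 4.1 and 5.1 apply to smooth models of any depth. The two main theorems concern two-layer networks in the NTK scaling with bounded initialization. They do not cover ReLU or untruncated Gaussian weights, and we have not tracked how the constants depend on $n$ and $d$. It would be interesting to know how the overlapping number depends on depth.

### 7.2 Conclusion

When no sample is nearly redundant, the number of training runs needed to refute a data-independent regularizer is proportional to the width. Within the bounded, separated datasets considered here, a two-point overlap requires a sample with coefficient $O(1/m)$. Consequently, a convex regularizer can agree exactly with many runs of a wide network even though no regularizer describes all of its runs.

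## References

- S. N. Afriat. The construction of utility functions from expenditure data. *International Economic Review*, 8, 1967.
- E. Asplund. A monotone convergence theorem for sequences of nonlinear mappings. *Proc. Sympos. Pure Math.*, 18, 1970.
- S. Azulay, E. Moroshko, M. S. Nacson, B. Woodworth, N. Srebro, A. Globerson, D. Soudry. On the implicit bias of initialization shape: Beyond infinitesimal mirror descent. *ICML*, 2021.
- A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. arXiv:2003.06152, 2020.
- E. Dyer, G. Gur-Ari. Asymptotics of wide networks from Feynman diagrams. *ICLR*, 2020.
- D. Gale. A note on revealed preference. *Economica*, 27:348–354, 1960.
- E. Gronich, G. Vardi. Watch your step: Adam's margin maximization bias depends on the learning rate schedule. arXiv:2611.01929, 2026.
- J. Huang, H.-T. Yau. Dynamics of deep neural networks and neural tangent hierarchy. *ICML*, 2020.
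- A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. *NeurIPS*, 2018.
- D. Jerison, M. Jerison. Approximately rational consumer demand and Ville cycles. *J. Economic Theory*, 56:100–120, 1992.
- H. Peters, P. Wakker. Cycle-preserving extension of demand functions to new commodities. *J. Mathematical Economics*, 25:281–290, 1996.
- N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. arXiv:2005.06398, 2020.
- M. K. Richter. Revealed preference theory. *Econometrica*, 34, 1966.
- R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific J. Math.*, 17, 1966.
- J. H. Rudoler, K. Tan, G. Hooker, K. P. Kording. Estimating implicit regularization in deep learning. arXiv:2605.05436, 2026.
- W. Shafer. Revealed preference cycles and the Slutsky matrix. *J. Economic Theory*, 16:293–309, 1977.
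- G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. *COLT*, 2021.
- B. Woodworth, S. Gunasekar, J. D. Lee, E. Moroshko, P. Savarese, I. Golan, D. Soudry, N. Srebro. Kernel and rich regimes in overparametrized models. *COLT*, 2020.
- L. Zhang, Z.-Q. J. Xu, T. Luo, Y. Zhang. Limitation of characterizing implicit regularization by data-independent functions. arXiv:2201.12198, 2022.

## A Appendix

### A.1 Overlaps

**Proof of Lemma 4.1.** Along an overlap, a characterizing function satisfies $G(\theta_{S_{j+1}})\le G(\theta_{S_j})$ for all $j$, with at least one strict inequality. This is impossible.

Conversely, take a finite family without overlaps. On its distinct limit points, draw an arrow $\theta\to\theta_S$ whenever $\theta\in\mathcal M_S\setminus\{\theta_S\}$. A directed cycle would give an overlap, so this graph is acyclic. Choose values of $G$ that strictly decrease along the arrows, and give $G$ a larger value at all other points of $\mathbb R^M$. This $G$ characterizes the family.

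Thus a family of $k$ datasets that cannot be characterized has a simple directed cycle, which gives an overlap of length at most $k$. ∎

**Proof of Lemma 5.1.** Fix $k\ge2$. Take $(x^0,y^0)$ near $(x_1,y_1)$ and a small vector $\xi=(\xi_1,\dots,\xi_{k-1})$. Put $\xi_0=\xi_k=0$ and define
$$x^j=x^0+\xi_j,\qquad F^j=F_{S(x^j,y^j)},\qquad y^{j+1}=F^j(x^{j+1}).$$
These are exactly the nearby sequences with $\theta_{S_j}\in\mathcal M_{S_{j+1}}$.

The derivative of $(x,y)\mapsto\big(F_{S(x,y)}(x_1),\nabla F_{S(x,y)}(x_1)\big)$ sends $D_\eta$ to $(0,\Sigma\eta)$ and $\partial_y$ to a vector with first entry $1$. It is invertible, so $\theta_{S(x,y)}$ is locally injective. Hence the sequence is an overlap if and only if $y^k=y^0$ and $\xi\ne0$.

By induction, $y^j=y^0+\nabla F^0(x^0)\cdot\xi_j+O(|\xi|^2)$. Let $\Sigma$ be the response matrix at $(x^0,y^0)$. Within distance $O(|\xi|)$ of $x^0$ we then have
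$$\nabla(F^j-F^0)=\Sigma\xi_j+O(|\xi|^2).$$
The function $F^j-F^0$ equals $y^j-F^0(x^j)$ at $x^j$, and it equals $y^{j+1}-F^0(x^{j+1})$ at $x^{j+1}$. Summing the differences gives, uniformly in the base point,
$$y^k-y^0=Q(\xi)+O(|\xi|^3),\qquad Q(\xi)=\sum_{j<k}(\xi_{j+1}-\xi_j)^{\rm T}\Sigma\xi_j .$$

If $Q$ is definite at $S$, a small neighborhood contains no $k$-point overlap. If $Q$ takes both signs, then $y^k-y^0$ takes both signs on every small sphere of vectors $\xi$. That sphere is connected, so every neighborhood contains a $k$-point overlap.

For $k=2$ we have $Q=-\xi_1^{\rm T}A\xi_1$, which proves (a).

For (b), change coordinates, and the sign of $Q$ if necessary, so that $A=I$. Decompose $\Omega$ orthogonally into its kernel and invariant planes. On the kernel, $Q=-\frac12\sum|\xi_{j+1}-\xi_j|^2$. Each plane can be identified with $\mathbb C$ so that $\Sigma$ is multiplication by $1+i\tau$ with $\tau>0$. The largest $\tau$ is $\tan\varphi$.

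The form $Q$ is unchanged when all $\xi_j$ are translated by the same vector. Writing $\xi_j=\sum_p\hat\xi_pe^{2\pi ipj/k}$ on a plane gives
$$Q=2k\sum_{p=1}^{k-1}\sin^2\frac{\pi p}k\,\Big(\tau\cot\frac{\pi p}k-1\Big)|\hat\xi_p|^2 .$$
So $Q$ is definite if $k<\pi/\varphi$ and takes both signs if $k>\pi/\varphi$. This proves (b). ∎

### A.2 One Neuron

**Proof of Proposition 5.1.** Put $h=\sigma/\sigma'$ and $v(t)=h(t)-th'(t)$. If the positive function $h$ were affine, it would be constant and $\sigma$ would be exponential. Since $v'(t)=-th''(t)$, we can therefore choose $z$ with $h''(z)v(z)\ne0$.

For small $\tau>0$, set $z_0=z-\tau$ and
$$a_0=1,\quad w_0=z_0e_1+be_2,\quad x_1=e_1,\quad y_1=\sigma(z)\Big(1+2\int_{z_0}^zh\Big)^{1/2}.$$

On one sample $(x,y)$, GF follows the integral curve of the nonvanishing field $\nabla_\theta f(\cdot,x)$. Along this curve,
$$w-w_0\in\mathbb Rx,\qquad \tfrac12|x|^2(a^2-a_0^2)=\int_{w_0\cdot x}^{w\cdot x}h .\tag{2}$$
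For our sample, the curve crosses the level $f=y_1$ transversally at $w=ze_1+be_2$, with $a>0$. This crossing is the limit of GF. By the implicit function theorem, it depends smoothly on the sample and the initialization.

Below, functions without arguments are evaluated at $z$, and $h_0=h(z_0)$. The first relation in (2) gives
$$D_\eta w=(p,\tau\eta_2,\dots,\tau\eta_d)$$
for some $p$. The identity $D_\eta F(x_1)=0$ gives $D_\eta a=-ap/h$. Differentiating the second relation in (2) now gives
$$Np=U\eta_1-b(h-h_0)\eta_2,\qquad N=h+\frac{a^2}h,\quad U=\int_{z_0}^zv .$$

Since $\nabla F(\zeta)=a\sigma'(w\cdot\zeta)w$, we have $\Sigma\eta=a\sigma'\big(D_\eta w-(h'/h)\,p\,w\big)$. Therefore
$$\frac{Nh}{a\sigma'}\Sigma=\begin{pmatrix}vU&-bv(h-h_0)\\-bh'U&Nh\tau+b^2h'(h-h_0)\end{pmatrix}\oplus Nh\tau I_{d-2}.$$
The $2\times2$ block has determinant $vUNh\tau$, which does not depend on $b$. Its skew-symmetric part has off-diagonal entries $\pm bY/2$, where
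$$Y=h'U-v(h-h_0)=\tfrac12hh''\tau^2+O(\tau^3).$$

Also $vU=v^2\tau+O(\tau^2)$. Fix $\tau$ so small that $vU>0$ and $Y\neq0$, and put $b_*=2\sqrt{vUNh\tau}/|Y|$. The symmetric part of the block has determinant $Y^2(b_*^2-b^2)/4$.

For $b>b_*$, the matrix $A$ is indefinite. For $0<b<b_*$, it is positive definite and $\tan\varphi=b/\sqrt{b_*^2-b^2}$, that is, $\sin\varphi=b/b_*$. Apply Lemma 5.1. ∎

### A.3 The Finite-width Correction

For a linear combination $\Lambda$ of point values and first derivatives, write $\|\Lambda\|_K^2=\mathbb E|\Lambda\nabla_\vartheta\phi(\vartheta,\cdot)|^2$.

**Lemma A.1.** *Let the $x_i$ be finitely many distinct nonzero points, no two of them antipodal. Let $\Lambda h=\sum_i\big(\alpha_ih(x_i)+\beta_i\cdot\nabla h(x_i)\big)$. If $\Lambda$ annihilates $x\mapsto\sigma(w\cdot x)$ for all $w$ in a nonempty open set, then all $\alpha_i$ and $\beta_i$ vanish. In particular, this conclusion holds if $\|\Lambda\|_K=0$.*

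*Proof.* By analyticity, the hypothesis holds for all $w$. Expand at $w=0$. By (A1), for infinitely many $p$ the functional $\Lambda$ annihilates all powers $(w\cdot x)^p$, and hence all homogeneous polynomials of degree $p$.

Fix a unit vector $e$ whose line contains some of the points, say $x_i=t_ie$ for $i\in I$. The numbers $|t_i|$ are distinct. Choose a product $q$ of squares of linear forms that vanishes at the other points and has $q(e)=1$. For large $p$, put
$$P(x)=(\eta\cdot x)\,q(x)\,(e\cdot x)^{p-1-\deg q}.$$
The linear map $\eta\mapsto\nabla P(e)$ has determinant $p$, and $P(e)=e\cdot\nabla P(e)/p$. So the equations $\Lambda P=0$ give
$$\sum_{i\in I}t_i^{p-1}\big(\beta_i+\alpha_it_ie/p\big)=0 .$$
Letting $p\to\infty$ gives first $\beta_i=0$ and then $\alpha_i=0$ for the largest $|t_i|$. Repeat for the remaining points. ∎

Let $V_x$ denote differentiation along the vector field $\nabla_\vartheta\phi(\cdot,x)$. For a test input $\zeta$, put
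$$\psi_i=V_{x_i}\phi(\cdot,\zeta),\qquad\psi_{ij}=V_{x_j}\psi_i,\qquad\psi_{ijl}=V_{x_l}\psi_{ij}.$$
Then $\mathbb E_m\psi_i=K_m(x_i,\zeta)$. The function $\psi_{ij}$ is an odd cubic polynomial in $a$, so $\mathbb E\psi_{ij}=0$.

Fix a closed ball $\mathcal B\supset\mathcal X$. W.h.p., for all inputs in a fixed complex neighborhood of $\mathcal B$,
$$|(\mathbb E_m-\mathbb E)\psi|\le Cm^{-1/2}\qquad\text{for }\psi=\psi_i,\ \psi_{ij},\ \psi_{ijl}.\tag{3}$$
Indeed, these differences are holomorphic on a slightly larger neighborhood and have second moment $O(1/m)$ at each point. Integrate over that neighborhood, and apply Markov's inequality and the mean value inequality. From now on we work on the event (3).

Define the residual of kernel interpolation by
$$\Pi h=h-K_m(\cdot,X)K_m(X,X)^{-1}h(X).$$
Let $q(t)=(I-e^{-tK_m(X,X)})c$, and put
$$J_{ij}=\int_{t>t'>0}dq_i(t)\,dq_j(t'),\qquad J_{ijl}=\int_{t>t'>t''>0}dq_i(t)\,dq_j(t')\,dq_l(t''),$$
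$$H_S=\sum_{i,j}J_{ij}\sqrt m\,\mathbb E_m\psi_{ij}+\sum_{i,j,l}J_{ijl}\,\mathbb E_m\psi_{ijl}.$$

**Lemma A.2.** *For large $m$, admissible $X$ and $|c|_\infty\le R$, GF converges to an interpolant, and*
$$F_S=f_0+\sum_ic_iK_m(x_i,\cdot)+E_S,\qquad E_S=\frac1m\Pi H_S+O(m^{-3/2})=O(m^{-1}),\tag{4}$$
$$|\theta_S-\theta_0-u_S|=O(m^{-1/2}).\tag{5}$$
*The functions involved extend holomorphically, with the same bounds, to a complex neighborhood of the set of such $(X,c)$ and $\zeta\in\mathcal B$. The neighborhood does not depend on $m$. By Cauchy's estimates, the bounds also hold for derivatives of any fixed order and for Lipschitz constants.*

*Proof.* Put $r=m^{-1/2}(y-f(\theta,X))$, and let $K^{(t)}$ be the NTK Gram matrix at time $t$. GF reads
$$\dot\vartheta_p=\sum_ir_i\nabla_\vartheta\phi(\vartheta_p,x_i),\qquad\dot r=-K^{(t)}r,\qquad r(0)=m^{-1/2}K_m(X,X)c .$$
We consider this holomorphic system for complex $(X,c)$.

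By Lemma A.1 and compactness, $K(X,X)$ is uniformly positive definite for admissible $X$. By (3), there are $\rho,\lambda>0$ such that the Hermitian part of $K^{(t)}$ is at least $\lambda I$ whenever $X$ is within $\rho$ of an admissible tuple and every neuron is within $\rho$ of its initial position. As long as this holds,
$$|r(t)|\le Cm^{-1/2}e^{-\lambda t},\qquad|\vartheta_p(t)-\vartheta_p(0)|\le Cm^{-1/2}.$$
For large $m$ it therefore holds for all $t$. The flow converges uniformly in $(X,c)$, so its limit is holomorphic, and $r(\infty)=0$.

Since $K^{(t)}-K_m(X,X)=O(m^{-1/2})$, Duhamel's formula gives
$$r(t)=m^{-1/2}\dot q(t)+O(m^{-1}te^{-\lambda t}).$$
Thus the iterated integrals of $r$ satisfy
$$I_i=m^{-1/2}c_i+O(m^{-1}),\quad I_{ij}=m^{-1}J_{ij}+O(m^{-3/2}),\quad I_{ijl}=m^{-3/2}J_{ijl}+O(m^{-2}).$$
Each neuron moves by $\sum_iI_i\nabla_\vartheta\phi(\vartheta_p(0),x_i)+O(m^{-1})$, which proves (5).

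Repeated use of the fundamental theorem of calculus gives
$$\phi(\vartheta_p(\infty),\zeta)-\phi(\vartheta_p(0),\zeta)=\sum I_i\psi_i+\sum I_{ij}\psi_{ij}+\sum I_{ijl}\psi_{ijl}+O(m^{-2}),$$
with each $\psi$ evaluated at $\vartheta_p(0)$. Average over the neurons, multiply by $\sqrt m$, and use $\mathbb E_m\psi_{ij}=O(m^{-1/2})$. We obtain
$$F_S-f_0=\sqrt m\sum_iI_iK_m(x_i,\cdot)+H_S/m+O(m^{-3/2}).$$
The left side takes the values $K_m(X,X)c$ on $X$, so $E_S=\Pi(F_S-f_0)$. Applying $\Pi$ proves (4). ∎

### A.4 Absence of Short Overlaps

**Lemma A.3.** *Let $S,S'\in\mathcal D_m(\delta)$ and $\varrho=|u_S-u_{S'}|$. Then $\varrho>0$ unless $S=S'$, and*
$$|(\nu_S-\nu_{S'})(h)|\le C\varrho\,\|h\|_{C^1(\mathcal B)},\qquad\|E_S-E_{S'}\|_{C^1(\mathcal B)}\le\frac{C\varrho}{m\delta},$$
$$|\theta_S-\theta_{S'}|\le C\Big(1+\frac1{\sqrt m\,\delta}\Big)\varrho .$$

*Proof.* Pair an input $x$ of $S$ with an input $x'$ of $S'$ if $|x-x'|<\Delta/3$. Each input has at most one partner. The resulting pairs and single points are at least $\Delta/3$ apart. Writing $c,c'$ for the corresponding coefficients, put
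$$N=\sum_{\rm pairs}\big(|c-c'|+|c|\,|x-x'|\big)+\sum_{\text{single points}}|\text{coefficient}| .$$

A pair with $x=x'+\tau e$, $|e|=1$ and $\tau\ge0$ contributes to $(\nu_S-\nu_{S'})(h)$ the amount
$$(c-c')\,h(x')+c\tau\int_0^1e\cdot\nabla h(x'+t\tau e)\,dt .$$
Consider the point values and averaged derivatives that occur in this representation. By Lemma A.1, they are linearly independent in $\|\cdot\|_K$, including when some $\tau=0$. Their configurations lie in finitely many compact families on which this independence persists. Hence their Gram matrices are uniformly positive definite. By (3), the same holds with $K_m$ in place of $K$.

Since $\varrho=\|\nu_S-\nu_{S'}\|_{K_m}$, it follows that $N\le C\varrho$. This proves the first bound. It also proves the claim about $\varrho>0$, because $N=0$ forces $S=S'$.

If some input is unpaired, then $N\ge\delta$. Thus $1\le C\varrho/\delta$, and the other two bounds follow from the uniform bounds (4) and (5). If all inputs are paired, then after reordering,
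$$|X-X'|+|c-c'|\le CN/\delta\le C\varrho/\delta .$$
In this case they follow from the Lipschitz bounds in Lemma A.2. ∎

**Proof of Proposition 6.1.** Only (1) remains. Abbreviate the subscript $S_j$ to $j$, and put $\varrho_j=|u_{j+1}-u_j|$. By (4) and $S_k=S_0$,
$$\sum_j\nu_j(F_{j+1}-F_j)=\sum_j u_j\cdot(u_{j+1}-u_j)+\sum_j(\nu_j-\nu_0)(E_{j+1}-E_j).$$
The first sum on the right equals $-\frac12\sum_j\varrho_j^2$. By Lemma A.3, the second is at most
$$\frac C{m\delta}\sum_j|u_j-u_0|\varrho_j\le\frac C{m\delta}\Big(\sum_j\varrho_j\Big)^2\le\frac{Ck}{m\delta}\sum_j\varrho_j^2 .$$
This gives (1) when $Ck/(m\delta)\le1/4$. ∎

### A.5 The Response Matrix

**Proof of Proposition 6.2(a).** Let $\ell(\zeta)=K(X,X)^{-1}K(X,\zeta)$. Derivatives of $\ell$ below are taken in $\zeta$. Define
$$\Lambda_\xi h=\partial_\xi h(x_1)-\sum_l\partial_\xi\ell_l(x_1)\,h(x_l),\qquad D^0_\eta=\eta\cdot\nabla_{x_1}-c_1\sum_l\partial_\eta\ell_l(x_1)\,\partial_{c_l}.$$
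Let $B$ be the symmetric matrix with $\xi^{\rm T}B\xi=\|\Lambda_\xi\|_K^2$. It is positive definite by Lemma A.1. Its analogue for $K_m$ is a symmetric matrix $B_m=B+O(m^{-1/2})$.

For $|\eta|=1$, differentiate (4) in the coordinates $(X,c)$:
$$D_\eta F=c_1\partial_\eta K_m(x_1,\cdot)+\sum_l(D_\eta c_l)K_m(x_l,\cdot)+D_\eta E .$$
The left side vanishes on $X$. Evaluating there and solving for $D_\eta c$ gives $D_\eta=D^0_\eta+O(m^{-1/2})$.

We also have $\Pi D_\eta F=D_\eta F$. With $\beta=K_m(X,X)^{-1}H_S(X)$,
$$\Pi D_\eta(\Pi H)=\Pi D_\eta H-\beta_1\Pi\,\partial_\eta K_m(x_1,\cdot).$$
Apply $\Pi$ to the formula for $D_\eta F$ and differentiate at $\zeta=x_1$. For $|\xi|=1$ this gives
$$\xi^{\rm T}\Sigma\eta=\Big(c_1-\frac{\beta_1}m\Big)\xi^{\rm T}B_m\eta+\frac1m\Lambda_\xi D^0_\eta H+O(m^{-3/2}).$$
The first term is symmetric in $\xi$ and $\eta$.

For a function $h(X,c;\zeta)$, define a skew-symmetric matrix $\mathcal Ah$ by
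$$2\,\xi^{\rm T}(\mathcal Ah)\eta=\Lambda_\xi D^0_\eta h-\Lambda_\eta D^0_\xi h .$$
From now on, compute $J_{ij}$ and $J_{ijl}$ with $K$ in place of $K_m$. They depend analytically on the Gram matrix, so this changes $H$ and its derivatives by $O(m^{-1/2})$. By (3), the assertion holds with
$$\omega=\mathcal A\sum J_{ij}\psi_{ij},\qquad Z_0=\mathcal A\sum J_{ijl}\,\mathbb E\psi_{ijl}.\qquad∎$$

For parts (b) and (c), write $s=\sigma'$, $s_i=s(w\cdot x_i)$ and $s_\zeta=s(w\cdot\zeta)$, and similarly for derivatives of $s$. The coefficient of $a^3$ in $\psi_{ij}$ is
$$(x_i\cdot\zeta)(x_j\cdot\zeta)\,s_is_js'_\zeta+(x_i\cdot\zeta)(x_i\cdot x_j)\,s'_is_js_\zeta .\tag{6}$$
Integration by parts gives $J_{ij}+J_{ji}=c_ic_j$.

**Proof of Proposition 6.2(b).** Let $c=(0,c_2)$. Then $D^0_\eta=\eta\cdot\nabla_{x_1}$, and
$$J_{11}=0,\qquad J_{22}=c_2^2/2,\qquad J_{21}=-J_{12}.$$

Put $p(t)=e^{-tK(X,X)}c$ and $K_{ij}=K(x_i,x_j)$. By Liouville's formula,
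$$\dot p_1p_2-p_1\dot p_2=-c_2^2K_{12}e^{-t(K_{11}+K_{22})}.$$
Therefore
$$J_{12}=\frac12\int_0^\infty(\dot p_1p_2-p_1\dot p_2)\,dt=-\frac{c_2^2K_{12}}{2(K_{11}+K_{22})}.$$
This extends smoothly to $x_1=x_2\ne0$, where it equals $-c_2^2/4$. By (6), $\omega_3=\mathcal A(J_{12}\chi)$, where
$$\chi=s_\zeta\,(x_1\cdot x_2)\big[(x_1\cdot\zeta)s_1's_2-(x_2\cdot\zeta)s_1s_2'\big].$$

Fix $x\neq0$, put $z=w\cdot x$, and take $x_2=x$ and $x_1=(1+\tau)x$. At $\tau=0$ we have $\chi=0$ and
$$\partial_\tau\chi=|x|^2(x\cdot\zeta)\,s_\zeta\,W(z),\qquad W=ss'+z(ss''-s'^2).$$

As $\tau\to0$, kernel interpolation at $x_1,x_2$ converges to kernel interpolation of the value and the radial derivative at $x$. To see this, use a divided difference as the second functional. The limiting Gram matrix is invertible by Lemma A.1. Hence, as functionals on $C^2$ functions, $\Lambda_x\to0$ and
$$\Lambda_\xi h\to\partial_\xi h(x)-\alpha h(x)-\beta\,x\cdot\nabla h(x)$$
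for some constants $\alpha,\beta$. For a unit vector $\xi\perp x$, it follows that
$$2\,\xi^{\rm T}\omega_3x\ \longrightarrow\ -\frac{c_2^2}4|x|^4s'(z)W(z)\,(w\cdot\xi)+(\text{a function of }z).$$

If $W\equiv0$, then $zs'/s$ is constant on an interval. Comparing Taylor coefficients at $0$ then shows that $s$ is a monomial, contrary to (A1). Also $s'\not\equiv0$. Since $w\cdot\xi$ and $z$ vary independently, the limit is not identically zero.

So $\omega_3\neq0$ for some $X$ and $w$. For this $w$, it is analytic on the set $\{x_1,x_2\ne0,\ x_1\ne\pm x_2\}$, which is connected because $d\ge2$. It is therefore nonzero almost everywhere. It depends on $c_2$ only through the factor $c_2^2$. ∎

**Proof of Proposition 6.2(c).** We may assume that the inputs are nonzero and pairwise non-parallel. Suppose that $c_1\ne0$ and $\omega_3(X,c;\cdot)\equiv0$. Put $\gamma=x_1\cdot\nabla\ell_1(x_1)$.

Choose a unit vector $\xi\perp x_1$ with $\xi\cdot x_l\neq0$ for all $l\ge2$, and set $w=zx_1/|x_1|^2+t\xi$. We compute the limit of $2\,\xi^{\rm T}\omega_3x_1/t$ as $t\to\infty$, with $z$ fixed.

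Each term of (6) is a polynomial in the inputs times three activation factors, namely two copies of $s$ and one of $s'$. Factors evaluated at $x_l$ with $l\ge2$ are never differentiated by $\mathcal A$. By (A4), they converge to constants independent of $z$, and $s_l'\to0$.

A factor $t$ arises exactly when the derivative in direction $\xi$ falls on an activation factor. The terms in which both derivatives fall on activation factors cancel between $\Lambda_\xi D^0_{x_1}$ and $\Lambda_{x_1}D^0_\xi$. So in the limit exactly one activation factor is differentiated. The terms with at most two factors at $x_1$ contribute a linear combination of $ss''$, $s'^2$ and $s''$, evaluated at $z$.

The terms with all three factors at $x_1$ have $i=j=1$ and $J_{11}=c_1^2/2$. The two polynomials in (6) then have degrees $(2,2)$ and $(3,1)$ in $(x_1,\zeta)$. By Euler's identity, these terms contribute $\frac12c_1^2|x_1|^4$ times
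$$\begin{aligned}&(2-2\gamma)s^2s''-2(2-\gamma)ss'^2+(3-2\gamma)ss'^2-(1-\gamma)(ss'^2+s^2s'')\\&\qquad=(1-\gamma)s^2s''+(\gamma-2)ss'^2 .\end{aligned}$$
Thus there are constants $p_0,p_1,q_0$ such that, on $\mathbb R$,
$$\big((1-\gamma)s^2+p_1s+p_0\big)s''+\big((\gamma-2)s+q_0\big)s'^2=0 .\tag{7}$$

*One sample.* Here $p_0=p_1=q_0=0$. Since $s$ is not constant, $\gamma\ne1$, and (7) says that $(s/s')'$ is constant. So $s=(\alpha z+\beta)s'$ for some $\alpha,\beta$. An analytic solution is an exponential or a polynomial. Neither is bounded and nonconstant, which contradicts (A1) and (A4).

*Several samples.* For a given $\sigma$, an identity of the form (7) can hold for at most one value of $\gamma$. Indeed, write two such identities as
$$P(s)s''+Q(s)s'^2=0,\qquad\tilde P(s)s''+\tilde Q(s)s'^2=0 .$$
Then the polynomial $P\tilde Q-\tilde PQ$ vanishes identically, and its cubic coefficient is $\gamma-\tilde\gamma$.

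It remains to show that $\{X:\gamma=\gamma_0\}$ is a null set for each $\gamma_0$. Fix $X'=(x_2,x_3,\dots)$ and consider the analytic function
$$v(x)=K(x,x)-K(x,X')K(X',X')^{-1}K(X',x).$$
The Schur complement formula gives $\gamma=x_1\cdot\nabla v(x_1)/(2v(x_1))$. If $\gamma=\gamma_0$ on a set of $x_1$ of positive measure, then $x\cdot\nabla v=2\gamma_0v$ on $\mathbb R^d$. Since $v(x_2)=0$, this implies $v(2x_2)=0$, contrary to Lemma A.1. Fubini's theorem completes the proof. ∎

### A.6 Proofs of the Main Theorems

**Proof of Theorem 6.1(a) and (b).** Read a $k$-point overlap in reverse order. Every term on the left of (1) then vanishes. If $k\le m\delta/C$, all the $u_{S_j}$ coincide, so all the datasets coincide, which is a contradiction. Since $\kappa\ge2$ always, Lemma 4.1 gives the lower bound in (a). Applying (1) with $k=2$ to two datasets with the same limit proves (b).

For the upper bound, use (A3) to choose a pair $X$ as in Proposition 6.2(b), consisting of interior points of $\mathcal X$ more than $\Delta$ apart. Put $c^\circ=(0,3R/4)$. Since $\omega$ is polynomial in $c$, there is also $c^*\in(R/2,R)^2$ with $\omega(X,c^*;\cdot)\not\equiv0$.

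At each of $c^\circ$ and $c^*$, the matrix $\omega$ is centered and has an entry of positive variance, by (A2) and analyticity. By the central limit theorem, w.h.p. both $\|Z_m(X,c^\circ)\|$ and $\|Z_m(X,c^*)\|$ are bounded below by a positive constant. By (3), $Z_m$ is uniformly Lipschitz in $c$. Hence there are constants $\tau>0$ and $\delta_0\in(0,R/4)$ such that
$$\|\Omega(S)\|\ge\tau/m\qquad\text{if }c=c^*\text{, or if }c=(c_1,3R/4)\text{ with }0\le c_1\le2\delta_0 .$$

If $\delta>\delta_0$, take $c=c^*$. Otherwise take $c=(\max\{2\delta,C_0/m\},3R/4)$, where $C_0$ is a large constant. For large $m$, in both cases $S$ is interior to $\mathcal D_m(\delta)$ and $mc_1\le C(1+m\delta)$.

By Proposition 6.2(a), $A(S)$ is positive definite and $\|A(S)\|\le Cc_1$. Therefore
$$\tan\varphi\ge\frac{\|\Omega\|}{\|A\|}\ge\frac1{C(1+m\delta)} .$$
Lemma 5.1 gives $\kappa(\mathcal D_m(\delta))\le\kappa_{\rm loc}(S)\le C(1+m\delta)$. ∎

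**Proof of Theorem 6.1(c).** Let $S_1,\dots,S_k$ be distinct, with $k\le m\delta/C$. Their limits $\theta_j$ are distinct by (b). Let $g_j$ be the gradient at $\theta_j$ of the function $\theta\mapsto\nu_j(f(\theta,\cdot))$.

The points $\theta_j$ lie within a bounded distance of $\theta_0$, and $|g_j|\le C_1$ for a constant $C_1$. Since $\delta\ge m^{-1/2}$, Lemma A.3 gives $|\theta_j-\theta_l|\le C_2|u_j-u_l|$. Put $\beta=1/(12C_2^2)$.

The Hessian of $f(\cdot,x)$ is block diagonal. Its norm is $O(m^{-1/2})$ on any ball of fixed radius about $\theta_0$. Choose such a ball containing all points within $C_1/\beta$ of some $\theta_j$. For large $m$, on this ball,
$$\big|\nu_j(f(\theta,\cdot)-F_j)-g_j\cdot(\theta-\theta_j)\big|\le\tfrac\beta2|\theta-\theta_j|^2 .\tag{8}$$

Give the arrow $j\to l$ the weight
$$W_{jl}=g_j\cdot(\theta_l-\theta_j)+2\beta|\theta_l-\theta_j|^2\ \le\ \nu_j(F_l-F_j)+\tfrac14|u_l-u_j|^2 .$$
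By (1), every simple cycle has nonpositive weight. So the largest weight $v_l$ of a walk ending at $l$ is finite, and $v_l\ge v_j+W_{jl}$. Define
$$G_j(\theta)=v_j+g_j\cdot(\theta-\theta_j)+\beta|\theta-\theta_j|^2 .$$
Then $G_j(\theta_l)<v_l=G_l(\theta_l)$ for $j\neq l$.

The function $\max_jG_j(\theta)-\beta|\theta|^2$ is convex, and it is affine near each $\theta_l$. Convolve it with a nonnegative even mollifier of small support, and add $\beta|\theta|^2$ back. The result $G$ is smooth and strongly convex, and $G(\theta_l)=v_l$. By Jensen's inequality, $G\ge G_l$ for every $l$.

Let $\theta\in\mathcal M_{S_l}\setminus\{\theta_l\}$. If $|\theta-\theta_l|>C_1/\beta$, then $G_l(\theta)>v_l$ by the Cauchy–Schwarz inequality. Otherwise (8) applies, and $\nu_l(f(\theta,\cdot)-F_l)=0$. It gives $G_l(\theta)\ge v_l+\frac\beta2|\theta-\theta_l|^2$. In both cases $G(\theta)>G(\theta_l)$. ∎

**Proof of Theorem 6.2.** Take $X$ as in Proposition 6.2(c), with nonzero, pairwise non-parallel inputs. Choose $n$, $\mathcal X$ and $\Delta$ so that $X$ is admissible.

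The functions $\phi(\cdot,x_i)$ and the finitely many coefficients of the polynomial $c\mapsto\omega(X,c;\cdot)$ are bounded and centered under $\mu$. The central limit theorem gives the joint Gaussian limit $(f_\infty,\omega_\infty)$. In particular, the coefficient vectors of $S$ are tight. So Lemma A.2 and Proposition 6.2(a) apply with probability arbitrarily close to one when $R$ is large. It follows that
$$\big(A(S),\,m\,\Omega(S)\big)\ \longrightarrow\ (c_1B,\,Z)\qquad\text{in distribution.}$$

By Lemma A.1 and (A2), the functions $\phi(\cdot,x_i)$ are linearly independent in $L^2(\mu)$. Thus $f_\infty$ has a density, and $c_1\ne0$ almost surely.

Conditionally on $f_\infty$, the vector $c$ is fixed and $Z$ is Gaussian. The conditional variance of an entry of $Z$ is the squared $L^2(\mu)$ distance from the corresponding entry of $\omega(X,c;\cdot)$ to the span of the $\phi(\cdot,x_i)$. Every function in that span is linear in $a$. By Proposition 6.2(c), some entry of $\omega$ has a nonzero $a^3$ coefficient. Since these functions are analytic and the support of $\mu$ has interior, the distance is positive for that entry. Hence $Z\neq0$ almost surely.

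Therefore $A(S)$ is definite with probability tending to one, and
$$m\tan\varphi\ \longrightarrow\ \frac{\|B^{-1/2}ZB^{-1/2}\|}{|c_1|}\in(0,\infty)\qquad\text{in distribution.}$$
The theorem now follows from Lemma 5.1(b). ∎
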